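\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newcommand{\proof}{\noindent {\bf Proof: }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{One entangled pair gives an advantage in almost any two-player game
with a fixed number of answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a uniformly random two-player non-local game with $n$ questions and a
fixed number of answers per player. We prove that, with probability $1-o(1)$,
players who share one EPR pair achieve at least $1+c$ times the classical bias,
where $c>0$ does not depend on $n$. The same holds for every fixed entangled
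pure state, and for every distribution of winning conditions that is invariant
under shifts of the answers and satisfies a non-degeneracy condition. This
includes random unique, linear and projection games. It also holds for random
XOR games with any fixed number of players. Our constant $c$ is very small and
depends on the state and the distribution.
\end{abstract}

\section{Introduction}

In a non-local game, a referee sends a question to each of several players, who
must answer without communicating. For some games, players who share an
entangled state win more often than classical players can. The familiar examples
were all designed to have this property, so it is natural to ask whether a game
chosen at random has it too.

Ambainis et al.\ \cite{ABB} answered this for two-player XOR games. With $n$
questions per player and $n$ large, the entangled bias of almost any such game is
more than $1.2$ times its classical bias. They expected similar results for other
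classes of games and pointed out the obstacle. Their proof computes the entangled
value from Tsirelson's theorem \cite{T}, which is special to two-player XOR games.

We confirm their expectation for two-player games with any fixed number of
answers, and for XOR games with any fixed number of players. In our model, the
winning condition for each tuple of questions is drawn independently from a
fixed distribution. The {\em bias} of a strategy is its winning probability minus
the probability that a random condition accepts a given tuple of answers. Let
$\Delta_{cl}$ be the largest classical bias. Let $\Delta_\psi$ be the largest bias
when the first two players share a fixed entangled pure state $\psi$. We show that
\[ \Delta_\psi\geq(1+c)\,\Delta_{cl} \]
with probability $1-o(1)$, for a constant $c>0$ independent of $n$, in each of
the following cases.
\begin{itemize}
\item Uniformly random two-player games with $k$ answers, for every fixed $k\geq2$.
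\item Random two-player games from any fixed distribution that is invariant under
shifts of the answers and is {\em interacting} (Section \ref{sec:prelim}).
Examples are unique games, linear games and projection games.
\item Random XOR games with $p$ players, for every fixed $p\geq2$.
\end{itemize}
For two-player distributions that are invariant under all relabellings of the
answers, this gives a complete classification. Either the payoff is a sum of a
term for each player, and entanglement is useless, or every entangled pure state
gives a constant-factor advantage. Unlike the constant in \cite{ABB}, our $c$ is
very small, and it depends on the state and the distribution.

The proof does not determine either value. It takes near-optimal classical
strategies and improves them, using two facts about such strategies.

First, every near-optimal classical strategy has linearly many questions on which
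a player is almost indifferent between two answers. Second, a two-player game has
arbitrarily many near-optimal classical strategies that are far from one another.
By the pigeonhole principle, two of them have many indifferent questions in
common. The players run these two strategies in superposition. On the common
questions, one player can measure in the conjugate basis at almost no cost. The
other player then gains from interference by tilting his measurements slightly.

\medskip
{\bf Related work.}
Random two-party correlations with binary outcomes were studied further in
\cite{GJPV,GLPV}; see the survey \cite{Pal}. Ambainis and Iraids \cite{AI} proved
an advantage for random symmetric XOR games with many players and binary
questions, and listed multiplayer games with larger question sets as an open
direction. Bene Watts et al.\ \cite{WHKN} studied when a sparse random XOR game
can be won with certainty. Uniformly random Bell inequalities are studied
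numerically in \cite{Xu}. The large violations in \cite{JP,BV} use randomness,
but with distributions designed to produce them. Gisin \cite{Gisin} showed that
every entangled pure state of two parties violates some Bell inequality. In our
model, each such state violates almost all of them.

The classical value is the ground state energy of a multi-species spin glass with
a non-convex interaction, a class that is less well understood than the
Sherrington--Kirkpatrick model (see \cite{CIM}). Both of our structural facts
have precedents in that field. The first is a form of marginal stability
\cite{PP,MW}, which Sellke \cite{Sellke} has studied rigorously for spherical
models. The second is the multiple valley property of Chatterjee \cite{Chaos};
see also \cite{DEZ,CHL}. We prove both directly, without a formula for the free
energy. The first proof is a counting argument in the style of Kesten's pattern
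theorem \cite{Kesten}. The second is a version of the cavity method \cite{MPV}.

\section{Technical preliminaries}
\label{sec:prelim}

There are $p$ players. The first two are called Alice and Bob. Each player
receives a question from $[n]=\{1,\ldots,n\}$. The answers of player $t$ are
labelled by a finite abelian group $G_t$ with at least two elements, and
$G=G_1\times\cdots\times G_p$.

A {\em rule} is a payoff function $f:G\to\mathbb R$. Winning conditions are rules
with values in $\{0,1\}$. An {\em ensemble} is a probability distribution on
rules such that $\E|f(a)|^3<\infty$ and $f(\cdot+e)$ has the same distribution as
$f$ for every $e\in G$. We write $\bar f=\E f(a)$.

A random game consists of independent rules $f_x$, one for each $x\in[n]^p$. The
referee chooses $x$ uniformly and pays $f_x(a)$ for the answers $a$. The bias of
a strategy is its expected payoff minus $\bar f$.

A two-player ensemble is {\em interacting} if, for all $a\neq a'$ in $G_1$ and
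$b\neq b'$ in $G_2$,
\begin{equation}
\label{eq:int}
\Pr\left[f(a,b)-f(a',b)-f(a,b')+f(a',b')\neq0\right]>0 .
\end{equation}
Rules with i.i.d.\ non-constant entries are interacting, and unbiased bits give
the uniform distribution on all games. The conditions $a+b=e$ for a uniformly
random $e$ are interacting. So are the conditions $b=\pi(a)$ for a uniformly
random permutation or function $\pi$. The {\em XOR ensemble} has $G_t=\mathbb Z_2$
and accepts if $a_1+\cdots+a_p$ equals a uniformly random bit.

Suppose a two-player ensemble is invariant under all permutations of each
player's answers and is not interacting. Then (\ref{eq:int}) fails for all
$a,a',b,b'$, so $f(a,b)=f_1(a)+f_2(b)$ almost surely. In that case the payoff
depends only on the marginals and entanglement does not help.

From now on, the ensemble is an interacting two-player ensemble or the XOR
ensemble. We scale it so that $f(a)$ has variance 1. The letters $c,C$ denote
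positive constants that depend only on the ensemble, unless stated otherwise, and
may change from line to line. ``With high probability'' means with probability
$1-o(1)$ as $n\to\infty$, all other parameters being fixed. We omit integer parts.

The {\em score} of a strategy is $n^{(p+1)/2}$ times its bias. The next lemma
allows us to work with Gaussian rules.

\begin{Lemma}
\label{lem:gauss}
Fix a state and a finite list of measurements for each player. Let $V$ be the
largest score of a strategy that uses a listed measurement for each question.
Then $V$ has variance at most $Cn$. Replacing $f-\bar f$ by a centred Gaussian
rule with the same covariance changes $\E V$ by at most
\[ Cn\left(n^{-(p-1)/2}\,\E\|f-\bar f\|_\infty^3\right)^{1/3}. \]
Here $C$ depends only on $G$ and the lengths of the lists.
\end{Lemma}

\proof In Appendix \ref{app:gauss}. \qed

In the {\em Gaussian model}, $f_x(a)=\ip{g_x}{v(a)}$. The $g_x$ are independent
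standard Gaussian vectors, and the $v(a)$ are fixed unit vectors for which
$\ip{v(a)}{v(a')}$ depends only on $a-a'$. We have
\begin{equation}
\label{eq:distinct}
v(a)\neq v(a')\quad\mbox{if $a,a'\in G$ differ in exactly one coordinate.}
\end{equation}
This is clear for XOR games. For two players, if $v(a,b)=v(a',b)$ held for one
$b$, it would hold for all $b$, contradicting (\ref{eq:int}). Let $\Lambda$ be
the subgroup of those $e\in G$ for which $v(e)=v(0)$.

A {\em site} is a pair $u=(t,i)$ of a player and a question. A classical strategy
$\sigma$ assigns an answer $\sigma_u$ to each site. Write $\sigma_x\in G$ for its
answers to $x\in[n]^p$. Its score is
\[ H(\sigma)=n^{-(p-1)/2}\sum_x\ip{g_x}{v(\sigma_x)} . \]
The score does not change if all answers are shifted by an element of $\Lambda$.
Let $\OPT=\max_\sigma H(\sigma)$. We call $\sigma$ {\em $\epsilon$-optimal} if
$H(\sigma)\geq\OPT-\epsilon n$.

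For $u=(t,i)$ and $a\in G_t$, let $h_u(a;\sigma)$ be the contribution of the
tuples with $x_t=i$ to the score, after $\sigma_u$ is replaced by $a$. It does
not depend on the answers of player $t$ in $\sigma$. For each $t$, the score
$H(\sigma)$ is the sum of $h_u(\sigma_u;\sigma)$ over the sites of player $t$.

An {\em $\eta$-tie} of $\sigma$ is a site $u$ together with a pair $\{a,b\}$ of
distinct answers such that
\[ \min\{h_u(a;\sigma),h_u(b;\sigma)\}\geq h_u(\sigma_u;\sigma)-\eta . \]
A site is {\em $\eta$-soft} if it has an $\eta$-tie. Equivalently, its answer can
be changed at a cost of at most $\eta$.

\begin{Lemma}
\label{lem:fields}
With high probability, for every $\sigma$ and every set $S$ of sites,
\[ \sum_{u\in S}\max_a|h_u(a;\sigma)|\leq C\sqrt{|S|n} . \]
In particular, $|H(\sigma)|\leq Cn$ for every $\sigma$.
\end{Lemma}

\proof
For fixed $\sigma,t,a$, the $n$ variables $h_{(t,i)}(a;\sigma)$ are independent
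standard Gaussians. The sum of their squares exceeds $Cn$ with probability at
most $2^{n/2}e^{-Cn/4}$. Take a union bound over $t$, $a$ and the $|G|^n$
strategies, and apply the Cauchy--Schwarz inequality.
\qed

The {\em distance} between two strategies is the number of sites where they
differ. For $0<\rho\leq p$, the number of strategies within distance $\rho n$ of
a given one is at most
\begin{equation}
\label{eq:ball}
(3p|G|/\rho)^{\rho n}\leq\exp(C\sqrt\rho\,n).
\end{equation}

\section{Quantum lower bound}

\begin{Theorem}
\label{thm:main}
Fix an interacting two-player ensemble, or the XOR ensemble with $p\geq2$
players. Fix an entangled pure state $\psi$ of Alice and Bob. There is a constant
$c_*>0$ such that, with probability $1-o(1)$,
\[ \Delta_{cl}=\Theta\left(n^{-(p-1)/2}\right)\qquad\mbox{and}\qquad
\Delta_\psi\geq(1+c_*)\,\Delta_{cl} . \]
\end{Theorem}

The proof rests on two theorems about classical strategies in the Gaussian model.
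We prove them in Section \ref{sec:classical}.

\begin{Theorem}
\label{thm:soft}
For every $\eta>0$ there is an $\epsilon>0$ such that, with high probability,
every $\epsilon$-optimal strategy has more than $\epsilon n$ sites that are
$\eta$-soft.
\end{Theorem}

\begin{Theorem}
\label{thm:far}
For every interacting two-player ensemble there is a $\delta>0$ with the
following property. For all fixed $m$ and $\epsilon>0$, with high probability,
there are $m$ $\epsilon$-optimal strategies, any two of which differ on at least
$\delta n$ questions of each player.
\end{Theorem}

It is essential that $\delta$ does not depend on $m$ or $\epsilon$. The next lemma
contains the quantum strategy. For $0<\theta<\pi/2$, let
$\psi_\theta=\cos\theta\ket{00}+\sin\theta\ket{11}$.

\begin{Lemma}
\label{lem:quantum}
There is a constant $c_1>0$, depending only on the ensemble, such that the
following holds with high probability in the Gaussian model, for fixed $\theta$,
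$\beta,\delta\in(0,1]$ and $\eta,\epsilon\geq0$. Let $\sigma,\sigma'$ be any two
$\epsilon$-optimal strategies that
\begin{itemize}
\item have common $\eta$-ties at $\beta n$ of Alice's questions,
\item differ on at least $\delta n$ of Bob's questions, and
\item agree on all questions of players $3,\ldots,p$.
\end{itemize}
Then some strategy using $\psi_\theta$ has score at least
\[ \OPT+\left((c_1\delta^2\sin^22\theta-\eta)\beta-\epsilon\right)n . \]
Its measurements belong to a finite list that depends neither on $n$ nor on the
game.
\end{Lemma}

\proof
Let $B$ be the set of $\beta n$ questions with common ties $\{a_i,b_i\}$. Let
$X,Z$ be the Pauli matrices. We will choose signs $\xi_i,\xi'_j$ and an angle
$\phi\in(0,1]$. In each of the following cases, the player gives the first answer
on outcome $+1$ and the second on outcome $-1$.
\begin{enumerate}
\item For $i\notin B$, Alice measures $Z$ and answers as in $\sigma$ or as in
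$\sigma'$.
\item For $i\in B$, Alice measures $\xi_iX$ and answers $a_i$ or $b_i$.
\item For every $j$, Bob measures $\cos\phi\,Z+\xi'_j\sin\phi\,X$ and answers as
in $\sigma$ or as in $\sigma'$.
\end{enumerate}
The remaining players follow $\sigma$. The score is linear in the density matrix
\[ \cos^2\theta\,\ket{00}\bra{00}+\sin^2\theta\,\ket{11}\bra{11}
+\frac{\sin2\theta}{2}\left(\ket{00}\bra{11}+\ket{11}\bra{00}\right). \]

In the state $\ket{00}$, Alice follows $\sigma$ outside $B$ and chooses uniformly
from $\{a_i,b_i\}$ on $B$. If Bob followed $\sigma$, the score would be at least
$H(\sigma)-\eta\beta n$. In fact, he follows $\sigma'$ with probability
$\sin^2(\phi/2)$, the same for every question. By Lemma \ref{lem:fields}, this
costs at most $C\phi^2n$. The state $\ket{11}$ is handled in the same way. So the
first two terms contribute at least
\begin{equation}
\label{eq:diag}
\OPT-(\epsilon+\eta\beta+C\phi^2)n .
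\end{equation}

The last term affects only the questions $i\in B$. For those, it adds
$\frac14oo'\xi_i\xi'_j\sin2\theta\sin\phi$ to the probability of the outcomes
$o,o'\in\{\pm1\}$. Its contribution is therefore
\begin{equation}
\label{eq:off}
\frac{\sin2\theta\sin\phi}{4}\sum_{i\in B}\sum_{j}\xi_i\xi'_jJ_{ij},
\end{equation}
where
\[ J_{ij}=n^{-(p-1)/2}\sum_{x:\,x_1=i,\,x_2=j}
\big(f_x(a_i,\tau_j)-f_x(b_i,\tau_j)-f_x(a_i,\tau'_j)+f_x(b_i,\tau'_j)\big). \]
Here $\tau_j,\tau'_j$ are Bob's two answers, and the answers of the remaining
players are suppressed.

Fix $\sigma,\sigma',B$ and the pairs $\{a_i,b_i\}$. The $J_{ij}$ are independent
centred Gaussians. When $\tau_j\neq\tau'_j$, the variance of $J_{ij}$ is at least
$c/n$, by (\ref{eq:int}) or directly for XOR games. By Hoeffding's inequality,
\[ \sum_{i\in B}\sum_j|J_{ij}|\geq c\beta\delta n^{3/2} \]
except with probability $\exp(-c\beta\delta n^2)$. There are only $\exp(Cn)$
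choices of the fixed data, so with high probability this holds for all of them.

We choose the signs as in the problem of unbalancing lights \cite{AS}. For
uniformly random $\xi_i$, the Khintchine and Cauchy--Schwarz inequalities give
\[ \E_\xi\sum_j\Big|\sum_{i\in B}\xi_iJ_{ij}\Big|
\geq\frac{1}{\sqrt{2|B|}}\sum_{i\in B}\sum_j|J_{ij}|\geq c\delta\sqrt\beta\,n . \]
Take $\xi$ that achieves this bound, and let $\xi'_j$ be the sign of
$\sum_i\xi_iJ_{ij}$. Then (\ref{eq:off}) is at least
$c\phi\delta\sqrt\beta\sin2\theta\cdot n$. Add (\ref{eq:diag}) and let $\phi$ be
a small constant times $\delta\sqrt\beta\sin2\theta$.
\qed

\proof [of Theorem \ref{thm:main}]
It suffices to treat $\psi=\psi_\theta$. For a general $\psi$, Alice and Bob each
measure the projector onto their two leading Schmidt vectors. Their outcomes
agree. With a fixed positive probability they obtain some $\psi_\theta$, and
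otherwise they play classically. For $p\geq3$ the remaining players do not see
this outcome. They do not need it, because the strategy constructed below has them
follow an optimal classical strategy in either case. Thus, in the Gaussian model,
the gain over $\OPT$ is multiplied by a positive constant, and the list of
measurements remains finite.

We first work in the Gaussian model. Consider an interacting two-player ensemble.
Take $\delta$ from Theorem \ref{thm:far} and put
$\eta=\frac12c_1\delta^2\sin^22\theta$. Let $\epsilon_1$ be the constant that
Theorem \ref{thm:soft} gives for $\eta$. Set
\[ m=\lceil2|G|^2/\epsilon_1\rceil,\qquad\beta=1/m^2,\qquad
\epsilon=\min\{\epsilon_1,\eta\beta/2\}. \]
Take the $m$ strategies of Theorem \ref{thm:far}. For each of them, select one
$\eta$-tie at every $\eta$-soft site. This gives $m$ sets of size at least
$\epsilon_1n$ among at most $|G|^2n$ possible ties. If $I$ is the largest size of
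a pairwise intersection, then
\[ |G|^2n\geq m\epsilon_1n-\frac{m^2}{2}I , \]
so $I\geq2\beta n$. Hence two of the strategies have common ties at $\beta n$
questions of the same player. Apply Lemma \ref{lem:quantum}, exchanging the
players if necessary. With high probability, it gives a score of at least
$\OPT+\eta\beta n/2$.

Now consider the XOR ensemble. Let $\sigma$ be optimal, and obtain $\sigma'$ by
flipping all answers of Alice and Bob. Then $\sigma'$ is also optimal and has the
same ties. Put $\delta=1$, define $\eta$ and $\epsilon_1$ as above, and let
$\beta=\epsilon_1/p$. With high probability, some player has $\beta n$ sites that
are $\eta$-soft. By symmetry, this is true of Alice with probability at least
$1/p-o(1)$. Lemma \ref{lem:quantum} with $\epsilon=0$ then gives a score of at
least $\OPT+\eta\beta n$.

Add the deterministic answers to the list of measurements, and let $V$ be the
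best score over this list. Then $V\geq\OPT$ always, so in both cases
$\E V\geq\E\,\OPT+c'n$ for some $c'>0$ and all large $n$. We also have
$cn\leq\E\,\OPT\leq Cn$. The upper bound is the usual bound on the maximum of
$|G|^n$ Gaussians of variance $n$. For the lower bound, let Alice respond
optimally to a fixed strategy of the others and use (\ref{eq:distinct}).

By Lemma \ref{lem:gauss}, these bounds on expectations hold for the original
ensemble up to $o(n)$. By its variance bound, both scores are within $o(n)$ of
their expectations with high probability.
\qed

The conclusion $\Delta_\psi\geq(1+c_*)\Delta_{cl}$ also holds for sparse games.
Keep each tuple of questions independently with probability $Dn^{1-p}$, and let
the referee choose uniformly among the tuples kept. Up to a common factor in all
biases, this replaces $f-\bar f$ by $(n^{p-1}/D)^{1/2}(f-\bar f)$ on the tuples
kept and by 0 on the others. The covariance is unchanged, and the error in Lemma
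\ref{lem:gauss} is $O(D^{-1/6}n)$. So the proof applies when $D$ is a
sufficiently large constant.

\section{Near-optimal classical strategies}
\label{sec:classical}

Throughout this section we work in the Gaussian model.

\subsection{Proof of Theorem \ref{thm:soft}}

Suppose that a near-optimal strategy $\sigma$ has almost no soft sites. We modify
the game so that $\gamma n$ chosen sites become soft. Each of them costs a
constant factor in Gaussian density, while the freedom to choose them gains a
factor of order $1/\gamma$ per site. We arrange that the modification can almost
be undone. For small $\gamma$, the original games must then have exponentially
small probability.

Fix $\eta$, which we may assume is at most 1. ``Soft'' will mean $\eta$-soft. Let
\[ R(\sigma,\sigma')=H(\sigma')-H(\sigma)
-\sum_u\big(h_u(\sigma'_u;\sigma)-h_u(\sigma_u;\sigma)\big). \]
Call an integer $r\geq1$ {\em bad for $\sigma$} if $R(\sigma,\sigma')>\eta r/4$
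for some $\sigma'$ at distance $r$ from $\sigma$.

\begin{Lemma}
\label{lem:scales}
There is an $M=M(\eta)$ such that, with high probability, no strategy has bad
integers $r_1,\ldots,r_M$ with $r_{j+1}\leq r_j/2$ for all $j<M$.
\end{Lemma}

\proof In Appendix \ref{app:scales}. \qed

For each $\delta>0$ we will choose constants $L\geq1$, $\gamma\in(0,1)$ and
$\kappa\in(0,\delta)$, in this order. They depend only on $\delta$, $\eta$ and
the ensemble. Put $\delta_1=1$ and $\delta_{j+1}=\kappa(\delta_j)/2$. By Lemma
\ref{lem:scales}, with high probability, for every $\sigma$ there is a
$\delta\in\{\delta_1,\ldots,\delta_M\}$ such that no integer in
$[\kappa n,\delta n]$ is bad for $\sigma$. We choose $\epsilon$ last, small enough
for all $M$ values of $\delta$.

For $e\in G_1$, let $d(e)=1-\ip{v(0)}{v(e,0,\ldots,0)}$. By (\ref{eq:distinct}),
$c\leq d(e)\leq2$ for $e\neq0$. For a site $u$ of Alice and $s\geq0$, define
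\[ \mathrm{gap}_u(s)=\min_{a\neq\sigma_u}
\big(h_u(\sigma_u;\sigma)-h_u(a;\sigma)-s\,d(a-\sigma_u)\big). \]
Suppose that $\sigma$ has at most $\epsilon n$ soft sites and that the bound of
Lemma \ref{lem:fields} holds. Then at least $n/3$ of Alice's sites are not soft
and satisfy $\max_a|h_u(a;\sigma)|\leq C$. For each of these sites,
$\mathrm{gap}_u$ is 2-Lipschitz, exceeds $\eta$ at $s=0$, and is negative once $s$
exceeds a constant. So it lies in $(\eta/2,\eta]$ at some multiple $s\leq C$ of
$\eta/4$. By the pigeonhole principle, one value of $s$ works for a set $U$ of at
least $c\eta n$ of these sites.

The number of pairs $(\delta,s)$ is bounded, so we fix one. Let $\Omega$ be the
set of games $g=(g_x)$ that satisfy the bound of Lemma \ref{lem:fields} and have
an $\epsilon$-optimal strategy $\sigma$ with at most $\epsilon n$ soft sites, no
bad integer in $[\kappa n,\delta n]$, and a set $U$ as above. It suffices to show
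that $\Pr[\Omega]=o(1)$. For $g\in\Omega$, let $(\sigma(g),U(g))$ be the first
such pair in a fixed order.

For a strategy $\sigma$ and a set $B$ of $\gamma n$ questions of Alice, define
the vector $w^{\sigma,B}$ by
\[ w^{\sigma,B}_x=n^{-(p-1)/2}\big(L\gamma-s\mathbf 1[x_1\in B]\big)v(\sigma_x). \]
The term $L\gamma$ rewards $\sigma$, and the other term softens the sites in $B$.

\begin{Claim}
\label{cl:recover}
Suppose that $L$ is large in terms of $\delta$, that $\gamma$ is small in terms of
$\eta$, and that $\epsilon$ is small in terms of $\eta,\gamma,\kappa$. Let
$g\in\Omega$, $\sigma=\sigma(g)$ and $B\subseteq U(g)$. Then every optimal
strategy of the game $g+w^{\sigma,B}$ is within distance $\kappa n$ of a shift of
$\sigma$ by an element of $\Lambda$.
\end{Claim}

\proof
Let $H'$ be the score in the modified game. Consider a strategy $\sigma'$, shifted
by an element of $\Lambda$ so that its distance $r$ from $\sigma$ is minimal. We
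show that $H'(\sigma)>H'(\sigma')$ if $r\geq\kappa n$. Put
$D_x=1-\ip{v(\sigma_x)}{v(\sigma'_x)}\in[0,2]$. Then
\begin{equation}
\label{eq:diff}
H'(\sigma)-H'(\sigma')=H(\sigma)-H(\sigma')
+n^{1-p}\sum_x\big(L\gamma-s\mathbf 1[x_1\in B]\big)D_x .
\end{equation}

We first check that $n^{1-p}\sum_xD_x\geq cr$. Let $e_t$ be the most frequent
value of $\sigma'_u-\sigma_u$ among the sites of player $t$, and let
$e=(e_1,\ldots,e_p)$. If $e\notin\Lambda$, then $D_x\geq c$ for at least
$n^p/|G|$ tuples, which suffices because $r\leq pn$. If $e\in\Lambda$, then by
minimality at least $r$ sites $(t,i)$ have a difference other than $e_t$. Each of
them lies in at least $n^{p-1}/|G|$ tuples for which $\sigma'_x-\sigma_x$ differs
from $e$ only in coordinate $t$. All these tuples are distinct, and they have
$D_x\geq c$ by (\ref{eq:distinct}).

If $r>\delta n$, then (\ref{eq:diff}) is at least
$(-\epsilon+cL\gamma\delta-2s\gamma)n$. This is positive when $\epsilon\leq\gamma$
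and $L$ is large.

Suppose that $\kappa n\leq r\leq\delta n$. We discard the non-negative terms
containing $L\gamma$. If $x_1=i$, then $D_x=d(\sigma'_u-\sigma_u)$ for $u=(1,i)$,
unless $x$ contains a changed site of another player. At most $\gamma rn^{p-1}$
tuples with $x_1\in B$ contain such a site. Since $r$ is not bad, (\ref{eq:diff})
is at least
\[ \sum_{u:\,\sigma'_u\neq\sigma_u}\big(h_u(\sigma_u;\sigma)-h_u(\sigma'_u;\sigma)\big)
-s\sum_{u\in B}d(\sigma'_u-\sigma_u)-\frac{\eta r}{4}-2s\gamma r . \]
Each changed site that is not soft contributes more than $\eta/2$ to the two sums
together. By Lemma \ref{lem:fields}, the soft sites contribute at least
$-C\sqrt\epsilon\,n$ in total. We obtain the lower bound
\[ \frac\eta2(r-\epsilon n)-C\sqrt\epsilon\,n-\frac{\eta r}{4}-2s\gamma r . \]
This is positive when $2s\gamma\leq\eta/8$ and $\sqrt\epsilon$ is small compared
to $\eta\kappa$.
\qed

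Let $\Omega_{\sigma,B}=\{g\in\Omega:\sigma(g)=\sigma,\ B\subseteq U(g)\}$. We
count the translates $\Omega_{\sigma,B}+w^{\sigma,B}$ that contain a given game
$g'$. By Claim \ref{cl:recover} and (\ref{eq:ball}), there are at most
$|G|\exp(C\sqrt\kappa\,n)$ possibilities for $\sigma$.

Given $\sigma$, subtract from $g'$ the part of $w^{\sigma,B}$ containing
$L\gamma$, which does not depend on $B$. In the resulting game, Alice's soft sites
are her original soft sites together with $B$. There are at most $2\gamma n$ of
them, which leaves at most $4^{\gamma n}$ possibilities for $B$. Therefore
\begin{equation}
\label{eq:upper}
\sum_{\sigma,B}\Pr\left[\Omega_{\sigma,B}+w^{\sigma,B}\right]
\leq|G|\exp(C\sqrt\kappa\,n)\,4^{\gamma n}.
\end{equation}

For $g\in\Omega_{\sigma,B}$ and $w=w^{\sigma,B}$, we have
\[ \ip gw=L\gamma H(\sigma)-s\sum_{u\in B}h_u(\sigma_u;\sigma)\leq CL\gamma n,
\qquad\|w\|^2\leq(L^2\gamma^2+s^2\gamma)n . \]
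So the Gaussian density at $g+w$ is at least $\exp(-CL^2\gamma n)$ times the
density at $g$. Each $g\in\Omega$ belongs to
$\binom{|U(g)|}{\gamma n}\geq(c\eta/\gamma)^{\gamma n}$ of the sets
$\Omega_{\sigma,B}$. Hence the left side of (\ref{eq:upper}) is at least
\[ \left(\frac{c\eta\exp(-CL^2)}{\gamma}\right)^{\gamma n}\Pr[\Omega]. \]
Choose $\gamma$ so small that the base is at least 16. Then choose $\kappa$ so
that $\exp(C\sqrt\kappa)\leq2^\gamma$. We get $\Pr[\Omega]\leq|G|2^{-\gamma n}$,
which proves Theorem \ref{thm:soft}.
\qed

\subsection{Proof of Theorem \ref{thm:far}}

Now $p=2$. We write a strategy as $(\sigma,\tau)$, where $\sigma$ lists Alice's
answers and $\tau$ lists Bob's. Its score is $\sum_ih_i(\sigma_i;\tau)$, where
\[ h_i(a;\tau)=n^{-1/2}\sum_j\ip{g_{ij}}{v(a,\tau_j)} . \]

The idea is as follows. A small block of Alice's questions adds a random term to
Bob's payoff, and Bob profits by adapting to it. If Alice randomizes some of her
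answers, this term has a smaller variance and the profit falls. When Bob's good
strategies lie in a few small balls, the loss occurs whichever answers she
randomizes. But randomizing at soft sites costs almost nothing.

Let $B$ be a set of $\Gamma n$ questions of Alice and let $N\leq\Gamma n$. Put
\[ H_0(\tau)=\sum_{i\notin B}\max_ah_i(a;\tau). \]
For $e\in G_1$, a {\em profile of type $e$} is a family $\mu=(\mu_i)_{i\in B}$ of
distributions on $G_1$ in which $N$ members are uniform on sets of the form
$\{a,a+e\}$ and the others are point masses. Profiles of type 0 are deterministic.
Define
\[ X_\mu(\tau)=\sum_{i\in B}\sum_a\mu_i(a)h_i(a;\tau). \]
We have $X_\mu(\tau)=\sum_jW_j(\tau_j)$, where the $W_j$ are independent centred
Gaussian vectors indexed by $G_2$. Put $z_e(b)=v(e,b)-v(0,b)$. By shift
invariance, the covariance of $W_j$ is
\begin{equation}
\label{eq:cov}
Q_e(b,b')=\Gamma\ip{v(0,b)}{v(0,b')}-\frac{N}{4n}\ip{z_e(b)}{z_e(b')} .
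\end{equation}
It depends on $\mu$ only through its type. So does the number
\[ \Phi_e=\E\max_\tau\big(H_0(\tau)+X_\mu(\tau)\big). \]

\begin{Lemma}
\label{lem:response}
There is a constant $c_0>0$, depending only on the ensemble, such that
$\Phi_0-\Phi_e\geq c_0N$ for all $e\neq0$.
\end{Lemma}

\proof In Appendix \ref{app:response}. \qed

We may assume that the same $c_0$ works with the players exchanged. Put
$\eta=c_0/2$ and let $(\sigma^*,\tau^*)$ be an optimal strategy. By Theorem
\ref{thm:soft}, there is a $\gamma>0$, depending only on the ensemble, such that
with high probability one of the players has $\gamma n$ sites that are $\eta$-soft
in this strategy.

\begin{Claim}
\label{cl:oneside}
There is a $\delta_0>0$, depending only on the ensemble, such that for all fixed
$m$ and $\epsilon>0$ the following event has probability $o(1)$. Alice has at
least $\gamma n$ $\eta$-soft sites in $(\sigma^*,\tau^*)$, and there are no $m$
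$\epsilon$-optimal strategies that pairwise differ on at least $\delta_0n$ of
Bob's questions.
\end{Claim}

\proof
Choose $B$ uniformly at random, independently of the game, and let
$N=\gamma\Gamma n/(2|G|)$. By Lemma \ref{lem:fields}, we can fix $\Gamma>0$ so
small that, with high probability, $|X_\mu(\tau)|\leq\epsilon n/8$ for all $\mu$
and $\tau$. Let
\[ T=\{\tau:H_0(\tau)\geq\max H_0-\epsilon n/2\}. \]
Then every $\tau\in T$ is part of an $\epsilon$-optimal strategy. Moreover, for
every $\mu$, the maximizers of $H_0+X_\mu$ lie in $T$. In particular,
$\tau^*\in T$.

Choose a maximal subset $\{\tau^\alpha\}$ of $T$ with pairwise distances at least
$\delta_0n$. Partition $T$ into sets $T_\alpha$ lying within distance $\delta_0n$
of $\tau^\alpha$. These choices depend only on $B$ and the $g_{ij}$ with
$i\notin B$, and we condition on those data. On the event in the claim there are
fewer than $m$ indices $\alpha$, up to an exception of probability $o(1)$. We
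consider only data for which this is so.

Define
\[ Y_{\mu,\alpha}=\max_{\tau\in T_\alpha}
\big(H_0(\tau)+X_\mu(\tau)-X_\mu(\tau^\alpha)\big). \]
By (\ref{eq:cov}), its conditional mean $y_\alpha(e)$ depends on $\mu$ only
through its type $e$. Each $X_\mu(\tau)-X_\mu(\tau^\alpha)$ with
$\tau\in T_\alpha$ has variance at most $4\delta_0\Gamma n$, and there are at most
$|G|^{2\Gamma n}$ profiles. Gaussian concentration and a union bound give, with
high probability,
\begin{equation}
\label{eq:uniform}
|Y_{\mu,\alpha}-y_\alpha(e)|\leq C\sqrt{\delta_0}\,\Gamma n
\qquad\mbox{for all $\mu$ and $\alpha$.}
\end{equation}

Next, fix one profile $\mu$ of each type. For these profiles,
$Y_{\mu,\alpha}-y_\alpha(e)$ and $X_\mu(\tau^\alpha)$ have conditional mean 0 and
variance $O(n)$. The unconditional variance of $\max(H_0+X_\mu)$ is also $O(n)$.
Since this maximum is attained in $T$, outside an event of probability $o(1)$ we
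have
\begin{equation}
\label{eq:means}
\max_\alpha y_\alpha(e)=\Phi_e+o(n)\qquad\mbox{for all $e$.}
\end{equation}

Finally, for each $\alpha$ the variables $\max_ah_i(a;\tau^\alpha)$, $i\in B$, are
i.i.d. By shift invariance, their distribution does not depend on $\tau^\alpha$.
Let $\zeta$ be their mean. With high probability,
\begin{equation}
\label{eq:greedy}
\sum_{i\in B}\max_ah_i(a;\tau^\alpha)=\zeta\Gamma n+o(n)
\qquad\mbox{for all $\alpha$.}
\end{equation}

We now bound $\OPT$ from both sides. Take the $\alpha$ that maximizes
$y_\alpha(0)$, and let $\mu$ consist of Alice's best responses to $\tau^\alpha$.
By (\ref{eq:uniform})--(\ref{eq:greedy}),
\[ \OPT\geq X_\mu(\tau^\alpha)+Y_{\mu,\alpha}
\geq\zeta\Gamma n+\Phi_0-C\sqrt{\delta_0}\,\Gamma n-o(n). \]

If Alice has $\gamma n$ soft sites, then with high probability $B$ contains at
least $\gamma\Gamma n/2$ of them. So there is an $e\neq0$ such that
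$\{\sigma^*_i,\sigma^*_i+e\}$ is an $\eta$-tie for $N$ questions $i\in B$. Let
$\mu$ be uniform on these pairs and agree with $\sigma^*$ elsewhere. Take $\alpha$
with $\tau^*\in T_\alpha$. Then
\begin{align*}
\OPT-\eta N&\leq H_0(\tau^*)+X_\mu(\tau^*)\leq X_\mu(\tau^\alpha)+Y_{\mu,\alpha}\\
&\leq\zeta\Gamma n+\Phi_e+C\sqrt{\delta_0}\,\Gamma n+o(n).
\end{align*}

The two bounds and Lemma \ref{lem:response} imply
$c_0N/2\leq C\sqrt{\delta_0}\,\Gamma n+o(n)$. Since $N=\gamma\Gamma n/(2|G|)$,
this is false for large $n$ if $\delta_0$ is a small constant times $\gamma^2$.
This choice does not depend on $\Gamma$, $m$ or $\epsilon$.
\qed

The claim also holds with the players exchanged. So, with high probability, there
are $m$ $\epsilon$-optimal strategies that pairwise differ on $\delta_0n$
questions of one player, say Alice. It remains to show that they also differ for
Bob. We may assume that $\epsilon$ is small.

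Let $(\sigma,\tau)$ and $(\sigma',\tau')$ be two of them, and suppose that $\tau$
and $\tau'$ differ on fewer than $\delta n$ questions. By Lemma \ref{lem:fields},
$(\sigma',\tau)$ is $(\epsilon+C\sqrt\delta)$-optimal. Comparing both $\sigma$ and
$\sigma'$ with the best response to $\tau$, we get
\[ \sum_i|h_i(\sigma_i;\tau)-h_i(\sigma'_i;\tau)|\leq\rho n,
\qquad\rho=2\epsilon+C\sqrt\delta . \]
For fixed $\sigma,\sigma',\tau$, at least $\delta_0n$ of these differences are
independent Gaussians of variance at least $c$. The $\ell_1$ ball of radius
$\rho n$ in dimension $k$ has volume $(2\rho n)^k/k!$. So the inequality has
probability at most $(C\rho/\delta_0)^{\delta_0n}$. If $\epsilon$ and $\delta$ are
small in terms of $\delta_0$, a union bound over the at most $|G|^{2n}$ triples
gives $o(1)$. This proves Theorem \ref{thm:far}.
\qed

\section{Conclusion}

For two players with a fixed number of answers and many questions, a quantum
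advantage is typical, and one entangled pair of qubits is enough to obtain it. The
same is true for XOR games with a fixed number of players.

Two questions remain. The first is the true size of the advantage, since our
argument gives only a very small constant. The second concerns general games with
three or more players. Lemma \ref{lem:quantum} needs two near-optimal strategies
that differ for only two of the players. In XOR games a symmetry provides them.
For general games we do not know whether they exist, or whether a bounded amount of
entanglement improves the bias by a constant factor.

\begin{thebibliography}{99}

\bibitem{AS} N. Alon, J. Spencer. {\em The Probabilistic Method}. Wiley.

\bibitem{ABB} A. Ambainis, A. Ba\v ckurs, K. Balodis, D. Krav\v cenko, R. Ozols,
J. Smotrovs, M. Virza. Quantum strategies are better than classical in almost any
XOR game. arXiv:1112.3330.

\bibitem{AI} A. Ambainis, J. Iraids. Provable advantage for quantum strategies in
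random symmetric XOR games. arXiv:1302.2347.

\bibitem{WHKN} A. Bene Watts, A. Harrow, G. Kanwar, A. Natarajan. Algorithms,
bounds, and strategies for entangled XOR games. arXiv:1801.00821.

\bibitem{BV} J. Bri\"et, T. Vidick. Explicit lower and upper bounds on the
entangled value of multiplayer XOR games. {\em Comm. Math. Phys.} 321, 2013.

\bibitem{CH} P. Carmona, Y. Hu. Universality in Sherrington--Kirkpatrick's spin
glass model. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.

\bibitem{Inv} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.

\bibitem{Chaos} S. Chatterjee. Disorder chaos and multiple valleys in spin
glasses. arXiv:0907.3381.

\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat. The convex structure of the
Parisi formula for multi-species spin glasses. arXiv:2508.06397.

\bibitem{CHL} W.-K. Chen, M. Handschy, G. Lerman. On the energy landscape of the
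mixed even $p$-spin model. {\em Probab. Theory Related Fields} 171, 2018.

\bibitem{DEZ} J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate
deviations for the supremum of a Gaussian field. {\em Ann. Probab.} 43, 2015.

\bibitem{Gisin} N. Gisin. Bell's inequality holds for all non-product states.
{\em Phys. Lett. A} 154, 1991.

\bibitem{GJPV} C. Gonz\'alez-Guill\'en, C. H. Jim\'enez, C. Palazuelos,
I. Villanueva. Sampling quantum nonlocal correlations with high probability.
arXiv:1412.4010.

\bibitem{GLPV} C. Gonz\'alez-Guill\'en, C. Lancien, C. Palazuelos, I. Villanueva.
Random quantum correlations are generically non-classical. arXiv:1607.04203.

\bibitem{JP} M. Junge, C. Palazuelos. Large violation of Bell inequalities with
low entanglement. {\em Comm. Math. Phys.} 306, 2011.

\bibitem{Kesten} H. Kesten. On the number of self-avoiding walks.
{\em J. Math. Phys.} 4, 1963.

\bibitem{MPV} M. M\'ezard, G. Parisi, M. Virasoro. {\em Spin Glass Theory and
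Beyond}. World Scientific, 1987.

\bibitem{MW} M. M\"uller, M. Wyart. Marginal stability in structural, spin, and
electron glasses. {\em Annu. Rev. Condens. Matter Phys.} 6, 2015.

\bibitem{Pal} C. Palazuelos. Random constructions in Bell inequalities: a survey.
arXiv:1502.02175.

\bibitem{PP} R. Palmer, C. Pond. Internal field distributions in model spin
glasses. {\em J. Phys. F} 9, 1979.

\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach
spaces. In {\em Probability and Analysis}, Lecture Notes in Math. 1206, 1986.

\bibitem{Sellke} M. Sellke. On marginal stability in low temperature spherical
spin glasses. Preprint, 2024.

\bibitem{T} B. Tsirelson. Quantum analogues of the Bell inequalities. The case of
two spatially separated domains. {\em J. Soviet Math.} 36, 1987.

\bibitem{Xu} X. Xu, P. Zhu, W. Li, P. Pocreau, D. Ding, D. Ding. Efficiently
optimizing the quantum value of Bell inequalities using batched gradient descent.
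arXiv:2610.01699.

\end{thebibliography}

\appendix

\section{Reduction to Gaussian rules}
\label{app:gauss}

We prove Lemma \ref{lem:gauss} by Lindeberg's method, as used for spin glasses in
\cite{CH,Inv}. The variable $V$ is the maximum of at most $\exp(Cn)$ scores of the
form
\[ S=n^{-(p-1)/2}\sum_x\sum_aP_x(a)\big(f_x(a)-\bar f\big), \]
where the $P_x$ are fixed probability distributions on $G$. Replacing $f_x$ by an
independent copy $f'_x$ changes $V$ by at most
$n^{-(p-1)/2}\|f_x-f'_x\|_\infty$. The Efron--Stein inequality therefore bounds
the variance by $Cn^p\cdot n^{1-p}=Cn$.

For $\lambda>0$, let $V_\lambda=\lambda^{-1}\log\sum_S\exp(\lambda S)$. Then
$0\leq V_\lambda-V\leq Cn/\lambda$. The third derivatives of $V_\lambda$ with
respect to the entries of one rule are at most $C\lambda^2n^{-3(p-1)/2}$ in
absolute value.

Replace the $n^p$ centred rules by Gaussian ones, one at a time, and use Taylor's
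formula. The terms of order at most two have equal expectations. Let
$K=\E\|f-\bar f\|^3_\infty\geq1$. The corresponding Gaussian moment is at most
$CK$. So $\E V$ changes by at most
\[ Cn\left(\lambda^{-1}+\lambda^2Kn^{-(p-1)/2}\right). \]
Take $\lambda=(Kn^{-(p-1)/2})^{-1/3}$.
\qed

\section{The number of bad scales}
\label{app:scales}

We prove Lemma \ref{lem:scales}. We can write
\[ R(\sigma,\sigma')=n^{-(p-1)/2}\sum_x\ip{g_x}{y_x}, \]
where $\|y_x\|\leq2p+2$, and $y_x=0$ unless $x$ contains at least two sites on
which $\sigma$ and $\sigma'$ differ. If the distance is $r$, there are at most
$r^2n^{p-2}$ such tuples.

Fix $\sigma$ and strategies $\sigma^1,\ldots,\sigma^M$ at distances
$r_1,\ldots,r_M\geq1$ from it, with $r_{j+1}\leq r_j/2$. Let
$R_j=R(\sigma,\sigma^j)$. The covariance of $R_j$ and $R_k$ is at most
$C\min(r_j,r_k)^2/n$. So $\sum_jR_j/r_j$ is a centred Gaussian with variance at
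most
\[ \frac Cn\sum_{j,k}2^{-|j-k|}\leq\frac{CM}{n} . \]
If $R_j>\eta r_j/4$ for all $j$, this Gaussian exceeds $M\eta/4$. That has
probability at most $\exp(-cM\eta^2n)$.

Since $r_j\leq2^{1-j}pn$, the bound (\ref{eq:ball}) shows that the number of
choices of $\sigma,\sigma^1,\ldots,\sigma^M$ is at most
\[ |G|^n\prod_{j\geq1}\exp\left(C2^{-j/2}n\right)\leq\exp(Cn). \]
Here $C$ does not depend on $M$. A union bound proves the lemma when $M$ is a
large constant times $\eta^{-2}$.
\qed

\section{The gain from a random perturbation}
\label{app:response}

We prove Lemma \ref{lem:response}. For $t\in[0,1]$, let $W_1,\ldots,W_n$ be
centred Gaussian vectors with covariance $(1-t)Q_e+tQ_0$, independent of each
other and of $H_0$. For $\lambda\geq1$, put
\[ F(t)=\frac1\lambda\E\log\sum_\tau
\exp\Big(\lambda H_0(\tau)+\lambda\sum_jW_j(\tau_j)\Big). \]
Let $\pi_j$ be the distribution of $\tau_j$ when $\tau$ is drawn with probability
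proportional to its term in this sum. Let
\[ q_j=\sum_b\pi_j(b)(1-\pi_j(b)). \]
Gaussian integration by parts and (\ref{eq:cov}) give
\begin{equation}
\label{eq:deriv}
F'(t)=\frac{\lambda N}{16n}\sum_j\E\sum_{b,b'}\pi_j(b)\pi_j(b')
\|z_e(b)-z_e(b')\|^2\geq\frac{cN}{n}\sum_j\lambda\E q_j .
\end{equation}
The inequality holds because $z_e(b)\neq z_e(b')$ for $b\neq b'$, by
(\ref{eq:int}).

We show that $\lambda\E q_j\geq1/14$. Condition on everything except
$(g_{ij})_{i\notin B}$ and $W_j$. Regard these as functions of one standard
Gaussian vector $\omega$. Shifting Bob's answer in all rules of column $j$ and in
$W_j$ preserves their joint distribution and shifts $\pi_j$. Therefore
$\E_\omega\pi_j(b)=1/|G_2|$ for every $b$.

The probability $\pi_j(b)$ is proportional to $\exp(\lambda L_b)$, where
\[ L_b=\frac1\lambda\log\sum_{\tau:\,\tau_j=b}
\exp\Big(\lambda H_0(\tau)+\lambda\sum_kW_k(\tau_k)\Big). \]
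For each $\tau$, both $H_0(\tau)$ and $W_j(\tau_j)$ are 1-Lipschitz functions of
$\omega$. So $L_b$ is 2-Lipschitz, and almost everywhere
\[ \|\nabla\pi_j(b)\|
=\lambda\pi_j(b)\Big\|\sum_{b'\neq b}\pi_j(b')(\nabla L_b-\nabla L_{b'})\Big\|
\leq4\lambda\pi_j(b)(1-\pi_j(b)). \]

The Gaussian $L^1$ Poincar\'e inequality \cite{Pisier} states that
$\E|\varphi-\E\varphi|\leq\sqrt{\pi/2}\;\E\|\nabla\varphi\|$ for every Lipschitz
function $\varphi$ of a standard Gaussian vector. Applying it to each $\pi_j(b)$
gives
\[ \E_\omega\sum_b\left|\pi_j(b)-\frac1{|G_2|}\right|\leq6\lambda\E_\omega q_j . \]
On the other hand, $\max_b\pi_j(b)\geq\sum_b\pi_j(b)^2=1-q_j$. So the sum on the
left is at least $\frac12-q_j$. As $\lambda\geq1$, it follows that
$\lambda\E q_j\geq1/14$.

Now (\ref{eq:deriv}) gives $F(1)-F(0)\geq c_0N$, with $c_0$ independent of
$\lambda$. Letting $\lambda\to\infty$, we obtain $\Phi_0-\Phi_e\geq c_0N$.
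\qed

\end{document}
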